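# The limits of priority lanes in selfish routing games

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Skopalik and Uetz showed that for linear latencies, one optional paid priority lane per edge can make every equilibrium of a selfish routing game socially optimal. We determine how far this extends when latencies are polynomials of degree at most $d\ge2$ with nonnegative coefficients and each edge has $m$ priority lanes. For $m<d$, the worst-case price of anarchy under optimized fees is exactly
$$\Bigl(m+1-d\bigl(\tfrac{m+1}{d+1}\bigr)^{1+1/d}\Bigr)^{-1}.$$
This expression equals $1$ at $m=d$, which suggests that $d$ lanes restore optimality. We prove that no finite number of lanes does. Already for quadratic latencies on two parallel links, the price of anarchy can be at least $1+2^{-O(m)}$ for every choice of fees. Together with a matching pricing scheme, this shows that $\Theta(d+\log(1/\epsilon))$ lanes are necessary and sufficient for a worst-case price of anarchy of $1+\epsilon$, for $0<\epsilon\le 1/7$.

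## 1 Introduction

An operator who sells priority cannot force anyone to pay. A fee influences route choice only if users prefer paying it to waiting, and that preference depends on how many others pay. The same fee may therefore support one equilibrium in which everybody buys priority and another in which nobody does. We study how much efficiency this ambiguity costs, and how much can be recovered by selling several levels of priority.

The benchmarks are classical. Without prices, the worst-case price of anarchy (PoA) of nonatomic routing is $4/3$ for linear latencies [13]. For polynomial latencies it grows with the degree and is attained on two parallel links [12]. Mandatory marginal cost tolls remove the loss entirely [1].

Li, Skopalik and Uetz [11] introduced a model with voluntary payments, in which each edge has a free regular lane and a paid lane whose users go first. For linear latencies they proved that equilibrium latencies are unique and that marginal cost fees give a PoA of $1$. They left nonlinear latencies for future work, noting that different effects arise. Their paper is the closest to ours. Routing in which users are delayed only by the traffic ahead of them, with priorities that are not for sale, was studied earlier by Farzad, Olver and Vetta [6].

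A second line of work concerns priority in queues. Hassin and Haviv [8, 9] showed that buying priority is a follow-the-crowd decision and can lead to multiple equilibria. Haviv and Winter [10] use random fees to induce all customers to buy, and Gershkov and Winter [7] analyze the effect of priority service on customers' welfare. The same follow-the-crowd effect drives our lower bounds.

A third line studies users who bear only part of their externality. Tight bounds are known for partially altruistic users (Chen and Kempe [3]), for tolls capped at a multiple of the latency (Bonifaci, Salek and Schäfer [2]), and for the best approximate equilibrium (Christodoulou, Koutsoupias and Spirakis [5]). For polynomials of degree $d$ they lead to the function
$$R_d(\kappa):=\Bigl(\min_{0\le t\le1}\bigl[t^{d+1}+\kappa(1-t)\bigr]\Bigr)^{-1}=\Bigl(\kappa-d\bigl(\tfrac{\kappa}{d+1}\bigr)^{1+1/d}\Bigr)^{-1},\qquad 1\le\kappa\le d+1,$$
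which also appears in recent work on coordination mechanisms [4]. In those settings $\kappa$ is a given parameter. With priority lanes the fees are unrestricted, and the cost of an edge is not even a function of its total flow.

This leaves two questions. What is the best guarantee that priority fees can give for all equilibria when latencies are nonlinear? And does some finite number of priority levels match mandatory tolls?

**Main Contributions**

Let $\rho(d,m)$ be the worst-case PoA under optimized fees, with $m$ priority lanes per edge and polynomial latencies of degree at most $d$ with nonnegative coefficients. Fees may depend on the entire instance. The main result of [11] gives $\rho(1,1)=1$. We prove the following for $d\ge2$.

- For $m<d$ we have $\rho(d,m)=R_d(m+1)$ (Theorem 2). The case $m=1$ settles the model of [11] for every degree. The value is about $1.097$ for quadratic and $1.374$ for quartic latencies.
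- Finitely many lanes never guarantee optimality under strict convexity. For every $m$ and every nondecreasing, continuously differentiable, strictly convex marginal cost function, some two-link network with that function has PoA bounded away from $1$ for all fees (Theorem 3).
- For $m\ge d$ we have $2^{-12m-30}\le\rho(d,m)-1\le 4^{d-1-m}/d^2$ (Theorem 4). Hence for $0<\epsilon\le1/7$, a guarantee of $1+\epsilon$ takes $\Theta(d+\log(1/\epsilon))$ lanes (Corollary 1).

The upper bounds hold in all multicommodity networks, and all lower bounds use two parallel links.

## 2 The selfish routing model with several priority lanes

An instance $(G,r,\ell)$ consists of a directed graph $G=(V,E)$, finitely many commodities with demands $r$, and latency functions $\ell_e$. As in [11], each edge has a continuous, nonnegative, nondecreasing function $\hat\ell_e$, where $\hat\ell_e(z)$ is the delay of a user who has $z$ units of traffic ahead. The average delay over the positions from $u$ to $v$ is
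$$A_e(u,v):=\int_0^1\hat\ell_e\bigl(u+s(v-u)\bigr)\,ds ,$$
and the latency is $\ell_e(x):=A_e(0,x)$. Thus $\hat\ell_e(x)=(x\ell_e(x))'$ is the marginal cost of the edge.

A flow $f$ has cost $C(f)=\sum_e f_e\ell_e(f_e)$, which does not include fees. We write $f^*$ for an optimal flow and assume $C(f^*)>0$. Let $\mathcal L_d$ be the set of polynomials of degree at most $d$ with nonnegative coefficients. Note that $\ell_e\in\mathcal L_d$ if and only if $\hat\ell_e\in\mathcal L_d$.

Each edge is divided into lanes $1,\dots,m+1$, which are served in this order. Lanes $1,\dots,m$ are priority lanes with arbitrary fees $\omega_{e,j}\ge0$. The last lane is the regular lane, with $\omega_{e,m+1}=0$. An *extended path* is a path together with a lane on each of its edges, and an *extended flow* routes the demands on extended paths. Let $q_{e,j}$ be the total flow on lanes $1,\dots,j$ of $e$, with $q_{e,0}=0$. The perceived cost of lane $j$ is
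$$A_e(q_{e,j-1},q_{e,j})+\omega_{e,j}.$$
For $m=1$ this is the model of [11], including its convention for empty lanes. For $m=0$ it is ordinary selfish routing.

**Definition 1.** An extended flow is an *equilibrium* if every commodity uses only extended paths of minimum total perceived cost. The price of anarchy $\mathrm{PoA}(G,r,\ell,\omega)$ is the supremum of $C(f)/C(f^*)$ over the total edge flows $f$ of equilibria. We set
$$\rho(d,m):=\sup_{(G,r,\ell):\ \ell_e\in\mathcal L_d}\ \inf_{\omega}\ \mathrm{PoA}(G,r,\ell,\omega).$$

Equilibria exist because perceived costs are continuous; see [14] or the proof of [11, Theorem 1].

For $m\ge1$, the argument of [11] still makes $f^*$ the total flow of *one* equilibrium. Charge $\hat\ell_e(f_e^*)-\ell_e(f_e^*)$ on every priority lane and put all of $f^*$ on lane 1. That lane then costs $\hat\ell_e(f_e^*)$, no lane is cheaper, and $f^*$ uses only paths of minimum marginal cost. The difficulty lies in the other equilibria.

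Throughout, $N(\ell,c)$ denotes the network with unit demand and two parallel edges. The first has latency $\ell$ and the second has constant latency $c$.

**Example 1.** Consider $N(x^2,3/2)$ with $m=1$. The optimum sends $1/\sqrt2$ over the first edge and costs $3/2-1/\sqrt2$. The marginal cost fee on that edge is $1$. Now let all users take its regular lane. They perceive cost $1$, the empty priority lane costs $1$, and the second edge costs at least $3/2$. This is an equilibrium, so marginal cost pricing has PoA above $1.26$.

### 2.1 Equilibria on a single edge

We omit the index $e$ when the edge is fixed. A split of flow over the lanes of an edge is *balanced at cost $g$* if every lane has perceived cost at least $g$ and every used lane has perceived cost exactly $g$.

In an equilibrium with total flow $f$, let $g_e$ be the cost of a cheapest lane of $e$. The split on $e$ is balanced at cost $g_e$, and $f$ uses only shortest paths with respect to the lengths $g_e$. This gives the usual variational inequality
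$$\sum_e g_e\,(f'_e-f_e)\ge0\qquad\text{for all feasible flows } f'. \tag{1}$$
The flow on an edge need not determine its cost. However, the cost determines the flow.

**Lemma 1.** *Let $\hat\ell$ be strictly increasing and unbounded, and fix the fees. For every real $g$, exactly one split $q_0(g),\dots,q_{m+1}(g)$ is balanced at cost $g$. Lane $j$ is used in it if and only if $\hat\ell(q_{j-1}(g))<g-\omega_j$. Each $q_j$ is continuous, and $\hat\ell(q_j(g))\ge g-\omega_j$ for $j\ge1$.*

*Proof.* Given $u=q_{j-1}$, the balance condition for lane $j$ says that $v=q_j\ge u$ solves
$$A(u,v)=\max\{\hat\ell(u),\,g-\omega_j\}.$$
The function $A$ is continuous, it is strictly increasing and unbounded in $v$, and $A(u,u)=\hat\ell(u)$. So the solution is unique and depends continuously on $(u,g)$. It exceeds $u$ exactly when $\hat\ell(u)<g-\omega_j$. Finally, $\hat\ell(v)\ge A(u,v)\ge g-\omega_j$. ∎

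**Lemma 2.** *Let $\hat\ell$ be as in Lemma 1, and fix fees in $N(\ell,c)$. If the first edge satisfies $q_{m+1}(g)\ge1$ for some $g\le c$, then some equilibrium sends the whole demand over the first edge.*

*Proof.* We have $q_{m+1}(g)=0$ for $g\le\hat\ell(0)$. By continuity, $q_{m+1}(g)=1$ for some $g\le c$. This split is an equilibrium, since every lane of the second edge costs at least $c$. ∎

## 3 Optimal pricing for polynomial latencies

Our pricing scheme aims at the Wardrop equilibrium of users who internalize a fraction $\beta$ of their externality. The cost of this flow is known from work on partial altruism [3]. We include a proof for completeness.

**Lemma 3.** *Let $\ell_e\in\mathcal L_d$ for all $e$, and let $\beta\in[0,1]$. If $x$ is a Wardrop equilibrium for the edge costs $h_e(z)=\ell_e(z)+\beta z\ell_e'(z)$, then $C(x)\le R_d(1+\beta d)\,C(f^*)$.*

*Proof.* Put $\lambda=1/R_d(1+\beta d)\le1$. Since $\sum_e h_e(x_e)(x_e-f_e^*)\le0$, it suffices to show
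$$\lambda\, z\ell(z)\le y\ell(y)+(z-y)h(z)\qquad\text{for all } y,z\ge0 .$$
By linearity we may assume $\ell(z)=z^i$ with $i\le d$. The cases $i=0$ and $z=0$ are immediate. Otherwise put $t=y/z$, so that the claim reads $\lambda\le t^{i+1}+(1+\beta i)(1-t)$. The right side is minimized at some $t\in(0,1]$. With $s=t^i$ it equals
$$1-s^{1/i}\bigl[\,1-s-\beta\, i\,(s^{-1/i}-1)\bigr].$$
If the bracket is nonpositive, we are done. Otherwise both $s^{1/i}$ and the bracket are positive and, for fixed $s$, nondecreasing in $i$. The expression is then at least its value at $i=d$, which is at least $\lambda$. ∎

The next inequality determines how far apart consecutive fees can be.

**Lemma 4.** *Let $\ell\in\mathcal L_d$, $0\le u<x$ and $\tau=x\ell'(x)$. Then*
$$A(u,x)-\hat\ell(u)\ \ge\ \min\bigl\{\tau/d,\ \ \tau+\ell(u)-A(u,x)\bigr\}.$$

*Proof.* Rescale so that $x=1$. Put $\delta=1-u$ and $\alpha=\min\{1,d\delta\}$. We prove the stronger inequality
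$$A(u,1)-\hat\ell(u)\ge\alpha\,\tau/d+(1-\alpha)\bigl(\tau+\ell(u)-A(u,1)\bigr). \tag{2}$$
It is linear in $\ell$ and both sides vanish for constants, so let $\ell(z)=z^i$ with $1\le i\le d$. Write $S=1+u+\dots+u^{i-1}$ and $D=i-S$. Then $A(u,1)=S+u^i$, and (2) becomes
$$S-iu^i\ge\alpha\, i/d+(1-\alpha)D .$$
Since $0\le1-u^k\le k\delta$, we have $0\le2D\le i(i-1)\delta$. Using $u^i=1-\delta S$, we get
$$S-iu^i=i^2\delta-(1+i\delta)D\ \ge\ i\delta+(1-i\delta)D .$$
If $d\delta\le1$, this is at least $i\delta+(1-d\delta)D$, as required. If $i\delta\le1<d\delta$, it is at least $i\delta\ge i/d$, as required. In the remaining case $i\delta>1$, we have $\alpha=1$ and $iu<i-1$. Then $S-1\ge(i-1)u^{i-1}\ge iu^i$, so $S-iu^i\ge1\ge i/d$. ∎

Define a sequence that decreases first arithmetically and then geometrically:
$$a_j=1-\frac{j-1}{d}\quad(1\le j\le d),\qquad a_j=\frac{2^{\,d-j}}{d}\quad(j\ge d).$$
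It satisfies $a_1=1$ and $0<a_j-a_{j+1}\le\min\{1/d,\,a_{j+1}\}$. Given a target flow $x$ on an edge and a parameter $\theta\in(0,1)$, we charge
$$\omega_j=\theta\,(a_j-a_{m+1})\,x\ell'(x),\qquad j=1,\dots,m+1. \tag{3}$$

**Lemma 5.** *Let $\ell\in\mathcal L_d$ be nonconstant and $x\ge0$. Use the fees (3) and put $h=\ell(x)+\omega_1$. If a split with total flow $y\ne x$ is balanced at cost $g$, then $(g-h)(y-x)>0$.*

*Proof.* If $x=0$, all fees vanish and every used lane costs more than $\ell(0)=h$. So let $x>0$ and $\tau=x\ell'(x)>0$. Lane 1 has perceived cost $\ell(q_1)+\omega_1\ge g$. Hence $g>h$ implies $q_{m+1}(g)\ge q_1(g)>x$.

Now let $g<h$. Then $q_1<x$, because either $q_1=0$ or $\ell(q_1)=g-\omega_1<\ell(x)$. Suppose that $q_{m+1}\ge x$, and choose $j\ge1$ with $u:=q_j<x\le q_{j+1}$. Lane $j+1$ is used, so $g\ge A(u,x)+\omega_{j+1}$. Lane 1 gives $g\le\ell(u)+\omega_1$, and lane $j$ gives $g\le\hat\ell(u)+\omega_j$. Therefore
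$$\begin{aligned}
A(u,x)-\ell(u)&\le\omega_1-\omega_{j+1}<(1-a_{j+1})\,\tau,\\
A(u,x)-\hat\ell(u)&\le\omega_j-\omega_{j+1}<\min\{1/d,\,a_{j+1}\}\,\tau .
\end{aligned}$$
The first line and Lemma 4 give $A(u,x)-\hat\ell(u)\ge\min\{1/d,a_{j+1}\}\tau$, which contradicts the second line. Thus $g<h$ implies $q_{m+1}(g)<x$.

By continuity $q_{m+1}(h)=x$, and the claim follows. ∎

**Theorem 1.** *For all $d\ge2$ and $m\ge0$, we have $\rho(d,m)\le R_d\bigl(1+d(1-a_{m+1})\bigr)$.*

*Proof.* Fix an instance and $\theta\in(0,1)$, and put $\beta=\theta(1-a_{m+1})$. Let $x$ be a flow as in Lemma 3, and price each edge by (3) with target $x_e$. Then $\ell_e(x_e)+\omega_{e,1}=h_e(x_e)$.

Consider any equilibrium under these fees, with total flow $f$ and edge costs $g_e$. Adding (1) with $f'=x$ to the variational inequality $\sum_eh_e(x_e)(f_e-x_e)\ge0$ yields
$$\sum_e\bigl(g_e-h_e(x_e)\bigr)(f_e-x_e)\le0 .$$
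On an edge with constant latency, both $g_e$ and $h_e(x_e)$ equal that constant. On every other edge, Lemma 5 shows that the summand is positive unless $f_e=x_e$. So $f$ and $x$ differ only on edges with constant latency, and (1) gives
$$C(f)-C(x)=\sum_eg_e(f_e-x_e)\le0 .$$
By Lemma 3, the PoA is at most $R_d(1+\beta d)$. Letting $\theta\to1$ completes the proof. ∎

For $m<d$, the fees (3) are equally spaced multiples of $\theta x_e\ell_e'(x_e)/d$. No other choice of fees has a better worst case.

**Theorem 2.** *For $d\ge2$ and $0\le m<d$,*
$$\rho(d,m)=R_d(m+1)=\Bigl(m+1-d\bigl(\tfrac{m+1}{d+1}\bigr)^{1+1/d}\Bigr)^{-1}.$$

*Proof.* The upper bound is Theorem 1, since $a_{m+1}=1-m/d$.

For the lower bound, take $N(x^d,m+1)$ with arbitrary fees. Choose a lane $j$ of the first edge that minimizes $\omega_j+j$, and put the whole demand on it. Its perceived cost is
$$1+\omega_j\le j+\omega_j\le m+1,$$
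where the last step compares with the regular lane. An earlier lane $i<j$ costs $\omega_i\ge\omega_j+j-i\ge\omega_j+1$. A later lane costs at least $\hat\ell(1)=d+1$, and the second edge costs at least $m+1$. So this is an equilibrium, and its cost is $1$. The optimum costs $\min_{t\in[0,1]}[t^{d+1}+(m+1)(1-t)]=1/R_d(m+1)$. ∎

The lower bound does not depend on ties. If we take the smallest minimizing $j$ and raise the constant latency slightly, every unused option becomes strictly more expensive.

The table lists rounded values of $\rho(d,m)$. The column $m=0$ is the classical bound of [12], and the column $m=1$ is the model of [11].

| | $m=0$ | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|---|
| $d=2$ | 1.626 | 1.097 | | |
| $d=3$ | 1.896 | 1.235 | 1.046 | |
| $d=4$ | 2.151 | 1.374 | 1.126 | 1.027 |

## 4 The effects of additional lanes

Since $R_d(d+1)=1$, Theorem 2 suggests that $d$ priority lanes give a PoA of $1$. For $d=1$ this is the theorem of [11]. We now show that it fails for every $d\ge2$, and that no finite number of further lanes repairs it.

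Throughout this section, $n=m+1$ is the total number of lanes. On the first edge of $N(\ell,c)$ we study
$$\varphi_j(g):=\hat\ell(q_j(g))-g .$$
Suppose that no equilibrium sends the whole demand over the first edge. Then Lemmas 1 and 2 give
$$q_n(g)<1\quad\text{and}\quad 0\le\varphi_n(g)\le\hat\ell(1)-g\qquad\text{for all } g\le c. \tag{4}$$
So the graph of $\varphi_n$ must stay inside a wedge that narrows at rate $1$. We will see that under strict convexity, $\varphi_n$ rises or falls at a rate larger than $1$. It must therefore keep changing direction as the wedge narrows, and finitely many lanes allow only finitely many changes.

**Theorem 3.** *Let $\hat\ell$ be nonnegative, nondecreasing, continuously differentiable and strictly convex on $[0,\infty)$. For every $m$ there are $c>0$ and $\delta>0$ such that $N(\ell,c)$ with $m$ priority lanes has PoA at least $1+\delta$ for all fees.*

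*Proof.* Write $w=\hat\ell$. It is strictly increasing and unbounded, and $w'$ is strictly increasing. For $u<v$, the partial derivatives of $A$ satisfy
$$A_u=\int_0^1(1-s)\,w'(u+s(v-u))\,ds>\frac{w'(u)}2,\qquad 0<A_v=\int_0^1s\,w'(u+s(v-u))\,ds<\frac{w'(v)}2 .$$
By compactness there is $\gamma>0$, depending only on $w$ and $n$, such that
$$2A_u\ge(1+\gamma)w'(u)\quad\text{and}\quad w'(v)\ge2(1+\gamma)A_v$$
whenever $u,v\in[0,1]$ and $v-u\ge1/(2n)$. Put $\sigma=1+2\gamma$ and choose $c$ with
$$0<w(1)-c<(1-1/\sigma)^{2^n}\bigl(w(1)-w(1/2)\bigr). \tag{5}$$
Assume for a contradiction that some fees satisfy (4).

We claim that for each $j$, the interval $I=(w(1/2),c)$ can be cut into at most $2^j$ open intervals on which $q_j$ is continuously differentiable and $|\varphi_j'|\ge1$. For $j=0$ this holds with $\varphi_0'=-1$.

On an interval for $j-1$, the function $\varphi_{j-1}$ is strictly monotone, so it equals $-\omega_j$ at most once. Cut the interval at that point. By Lemma 1, on each resulting piece lane $j$ is either empty throughout or used throughout. If it is empty, then $q_j=q_{j-1}$ and $\varphi_j=\varphi_{j-1}$.

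If it is used, put $u=q_{j-1}(g)$ and $v=q_j(g)$. Applying the implicit function theorem to $A(u,v)=g-\omega_j$ shows that $v$ is continuously differentiable, with
$$\varphi_j'+1=w'(v)v'=\frac{w'(v)}{2A_v}\,\bigl(2-2A_uu'\bigr).$$
Also $\varphi_{j-1}'+1=w'(u)u'$. Let $\gamma_j=\gamma$ if $v-u\ge1/(2n)$, and $\gamma_j=0$ otherwise. There are two cases.

1. If $\varphi_{j-1}'\le-1$, then $u'\le0$. (If $u=0$, then $u$ is at an interior minimum and $u'=0$.) Hence $2-2A_uu'\ge2-w'(u)u'=1+|\varphi_{j-1}'|$, and so $\varphi_j'\ge|\varphi_{j-1}'|+2\gamma_j$.
2. If $\varphi_{j-1}'\ge1$, then $u'>0$ and $2A_uu'\ge(1+\gamma_j)(\varphi_{j-1}'+1)\ge2$. Hence $\varphi_j'+1\le2-2A_uu'$, and so $\varphi_j'\le-\varphi_{j-1}'-2\gamma_j$.

In both cases $|\varphi_j'|\ge|\varphi_{j-1}'|+2\gamma_j$, which proves the claim.

For $g\in I$ we have $q_n(g)>1/2$, so some lane carries at least $1/(2n)$. Thus $|\varphi_n'|\ge\sigma$ on each of the final intervals $(a,b)$. By (4), $\sigma(b-a)\le w(1)-a$, that is,
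$$w(1)-b\ge(1-1/\sigma)\bigl(w(1)-a\bigr).$$
Chaining these at most $2^n$ inequalities contradicts (5).

So for all fees, some equilibrium uses only the first edge and costs $\ell(1)$. The optimal cost does not depend on the fees, and it is smaller than $\ell(1)$ because $c<\hat\ell(1)$. ∎

The gap obtained from (5) is at least doubly exponentially small in $m$. To find the right order we need a finer argument. Its idea is that a lane can create many turning points of $\varphi_n$, but helps to satisfy (4) at only one scale of the distance $c-g$.

**Theorem 4.** *For all $d\ge2$ and $m\ge0$, we have $\rho(d,m)\ge1+2^{-12m-30}$. If $m\ge d$, then also $\rho(d,m)\le1+4^{\,d-1-m}/d^2$.*

*Proof.* We start with the upper bound. Let $\xi=2^{d-1-m}$ and $\kappa=d+1-\xi$, and let $p\in(0,1)$ satisfy $p^d=\kappa/(d+1)$. Theorem 1 gives $\rho(d,m)\le R_d(\kappa)$. From $1-p^d\ge dp^d(1-p)$ we get $1-p\le\xi/(d\kappa)\le\xi/d^2$. By convexity of the integrand,
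$$1-\frac1{R_d(\kappa)}=\int_p^1\bigl((d+1)s^d-\kappa\bigr)\,ds\le\frac{\xi(1-p)}2\le\frac{\xi^2}{2d^2}.$$
Hence $R_d(\kappa)\le1+\xi^2/d^2$.

For the lower bound, consider $N(\ell,c)$ with
$$\ell(x)=x^2+3x+3,\qquad \hat\ell(x)=3(1+x)^2,\qquad c=12-\eta,\qquad \eta=2^{-6n-5}.$$
It is convenient to shift all positions by $1$. A lane occupying the shifted positions from $u$ to $v$ then has average delay $u^2+uv+v^2$. Assume for a contradiction that some fees satisfy (4).

**Step 1: choosing a scale.** Put $y_j=1+q_j(c)$ and $s_j=c-\omega_j-3y_{j-1}^2$. Lane $j$ is used at cost $c$ if and only if $s_j>0$.

Start with $J=\emptyset$ and $t=8\eta$. As long as some lane $j\notin J$ has $|s_j|\le2t$, add $j$ to $J$ and increase $t$ by $18|s_j|$. There are at most $n$ rounds, and each multiplies $t$ by at most $37$. Since $n\,37^n\le64^n$, at the end we have
$$\frac94\sum_{j\in J}|s_j|=\frac t8-\eta,\qquad |s_j|>2t\ \text{ for } j\notin J,\qquad nt\le\frac14. \tag{6}$$

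**Step 2: comparing the splits at costs $c$ and $c-t$.** Put $z_j=1+q_j(c-t)$ and $s_j'=c-t-\omega_j-3z_{j-1}^2$. By (4), all $y_j$ and $z_j$ lie in $[1,2]$. Define
$$\Delta_j=\varphi_j(c)-\varphi_j(c-t)=3y_j^2-3z_j^2-t,\qquad \Lambda_j=\frac{y_j+z_j}2,\qquad \lambda_j=\frac{\Lambda_j}{\Lambda_{j-1}}\in[1,2].$$
Then $\Delta_0=-t$, $\Lambda_0=1$ and $\Delta_{j-1}=s_j'-s_j$. By (4), $\varphi_n(c)\in[0,\eta]$ and $\varphi_n(c-t)\in[0,\eta+t]$, so
$$|\Delta_n|\le t+\eta. \tag{7}$$
Each lane $j$ is of one of three types. We write $\lambda=\lambda_j$.

*(a) The lane is empty in both splits.* Then $\Delta_j=\Delta_{j-1}$ and $\lambda=1$.

*(b) The lane is used in both splits.* Subtracting the two balance equations gives
$$t=\Bigl(1+\frac\lambda2\Bigr)(y_{j-1}^2-z_{j-1}^2)+\Bigl(1+\frac1{2\lambda}\Bigr)(y_j^2-z_j^2).$$
After multiplying by $6\lambda$, this becomes
$$(2\lambda+1)\Delta_j=-\lambda(\lambda+2)\Delta_{j-1}-(\lambda-1)^2t. \tag{8}$$

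*(c) The lane is used in exactly one split.* Then exactly one of $s_j,s_j'$ is positive, so $|\Delta_{j-1}|=|s_j|+|s_j'|$. Let the lane occupy the shifted positions from $u$ to $v$ in the split that uses it. The positive one of $s_j,s_j'$ equals
$$(u^2+uv+v^2)-3u^2=(v-u)(v+2u),$$
whereas $3v^2-(u^2+uv+v^2)=(v-u)(2v+u)$. With $\mu=(2v+u)/(v+2u)$, it follows that
$$\Delta_j=\mu|s_j|-|s_j'|\qquad\text{or}\qquad\Delta_j=|s_j|-\mu|s_j'| .$$
Since $u<v\le2u$, we have $1\le\mu\le5/4$. Moreover $2\le2\Lambda_{j-1}\le u+2\le v+2u$ and $v+2u\ge3$, so
$$\mu-1=\frac{v-u}{v+2u}\le\frac{v-u}{2\Lambda_{j-1}}=\lambda-1\le\frac{|\Delta_{j-1}|}6 .$$
In particular,
$$|\Delta_{j-1}|-\frac94|s_j|\ \le\ |\Delta_j|\ \le\ \lambda|\Delta_{j-1}|. \tag{9}$$

**Step 3: lanes of type (c) have little effect.** We have $|\Delta_j|\le t\Lambda_j\le2t$ for all $j$, by induction. For types (a) and (c) the inductive step is immediate. For type (b), equation (8) gives
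$$|\Delta_j|\le\frac{2\lambda^2+1}{2\lambda+1}\,t\Lambda_{j-1}\le\lambda t\Lambda_{j-1}.$$
Every lane of type (c) therefore has $\lambda_j-1\le t/3$ and $|s_j|\le2t$, and so it belongs to $J$. By (6) and (9), these lanes decrease $|\Delta_j|$ by at most $t/8-\eta$ in total.

**Step 4: lanes of type (b) increase the difference.** If lane $j$ has type (b) and $|\Delta_{j-1}|\ge7t/8$, then (8) gives
$$|\Delta_j|-|\Delta_{j-1}|\ge\frac{(\lambda^2-1)|\Delta_{j-1}|-(\lambda-1)^2t}{2\lambda+1}\ge(\lambda-1)\,t\,\frac{15-\lambda}{8(2\lambda+1)}\ge\frac{(\lambda-1)\,t}4 .$$
Since $|\Delta_0|=t$, this and Step 3 show by induction that $|\Delta_j|\ge7t/8$ for all $j$. So the estimate applies to every lane of type (b).

By Lemma 1, both $3y_n^2$ and $3z_n^2$ are at least $c-t\ge11$. Hence $\Lambda_n\ge1.9$. Using $\lambda_j-1\ge\ln\lambda_j$ and subtracting the contribution of type (c), we obtain
$$\sum_{j\text{ of type (b)}}(\lambda_j-1)\ \ge\ \ln\Lambda_n-\frac{nt}3\ \ge\ \ln1.9-\frac1{12}\ >\ \frac12 .$$
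Therefore $|\Delta_n|>t+t/8-(t/8-\eta)=t+\eta$, which contradicts (7).

**Step 5: the price of anarchy.** We have shown that for all fees, some equilibrium uses only the first edge. Its cost is $\ell(1)=7$. Since $\hat\ell(1-s)\ge12-12s$, moving $\eta/12$ units of flow to the second edge saves at least
$$\int_0^{\eta/12}(\eta-12s)\,ds=\frac{\eta^2}{24}.$$
The PoA is thus at least $1+\eta^2/168\ge1+2^{-12m-30}$. ∎

**Corollary 1.** *For $d\ge2$ and $0<\epsilon\le1/7$, the least $m$ with $\rho(d,m)\le1+\epsilon$ is $\Theta(d+\log(1/\epsilon))$, with absolute implied constants.*

*Proof.* By Theorem 4, $m=d+\lceil\frac12\log_2(1/\epsilon)\rceil$ suffices.

Conversely, let $\rho(d,m)\le1+\epsilon$. If $m+1\le(d+1)/2$, then taking $t=d/(d+1)$ in the definition of $R_d$ gives $1/R_d(m+1)\le\exp(-1)+1/2<7/8$. By Theorem 2 this would mean $\rho(d,m)>8/7$. Hence $m\ge d/2\ge1$. Theorem 4 then gives $\log_2(1/\epsilon)\le12m+30\le42m$. ∎

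## 5 Conclusion

The equivalence between voluntary priority and mandatory tolls that holds for linear latencies is lost at degree two, for any fixed number of lanes. The loss comes entirely from the multiplicity of equilibria, since the optimum can still be made one of them. Priority lanes nevertheless remain effective for polynomials of degree $d$. Each of the first $d-1$ lanes raises the parameter $\kappa$ of the tight bound $R_d(\kappa)$ by exactly one, and after that the remaining inefficiency decays exponentially.

We have not determined $\rho(d,m)$ exactly for $m\ge d\ge2$, and the bases of the exponentials in our two bounds differ. The exponential lower bound also uses a latency with a positive linear coefficient. For latencies of the form $ax^d+b$, Theorem 3 rules out a worst-case PoA of $1$, but the rate of convergence remains open.
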